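\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\bm{\gamma}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}

\title{A Tracy--Widom Two-Sample Test for Stochastic Block Models with Any Number of Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two networks on the same nodes can be compared through the largest singular value of a residual matrix. Fu, Hu, Keita and Liu obtained a Tracy--Widom null limit for such a test when the networks are independent, dense stochastic block models with $O(n^{1/6-\tau})$ balanced and exactly recovered communities. We show that all of these restrictions can be removed by rescaling the difference of the adjacency matrices with quantities computed from the graph of pairs on which they disagree. The two extreme eigenvalues then converge to independent Tracy--Widom variables with index 1. The number of communities is arbitrary, no labels are estimated, the networks may be correlated edge by edge, and the degrees of the disagreement graph need only be comparable and grow faster than $\log n$. The test has no tuning parameter. We also prove that it attains the detection threshold in spectral norm with the optimal constant.
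\end{abstract}

\section{Introduction}\label{Introduction}

The stochastic block model \cite{Holland} is the standard description of a network whose $n$ nodes fall into $K$ groups. It is specified by a label map $g$ and a symmetric $K\times K$ matrix $B$, and it joins nodes $i$ and $j$ with probability $B_{g(i)g(j)}$. The degree-corrected model \cite{Karrer} and the mixed membership model \cite{Airoldi} add parameters for individual nodes. When the same nodes are observed twice, for example at two dates or through two kinds of relationship, one wants to know whether the model has changed.

Tests based on extreme eigenvalues were first developed for one network. Following Bickel and Sarkar \cite{Bickel}, Lei \cite{Lei} proved a Tracy--Widom limit for the standardized residuals of a dense block model with $K=O(n^{1/6-\tau})$. Hu, Chen and Zhu \cite{HuChenZhu} recently relaxed this to $K=o(n^{1/6})$. The eigengap test of Wu et al.\ \cite{WuDing} avoids fitting the model, under the condition $n^{1/3}\max_{ij}P_{ij}/K^2\to\infty$ on the edge probabilities $P_{ij}$.

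For two networks, Ghoshdastidar and von Luxburg \cite{GvL} obtained a Tracy--Widom limit for the difference of the adjacency matrices standardized by the true variances, which in practice they approximate by a block model. The test of Chen, Zhou and Lin \cite{Chen} uses several networks from each population. Fu et al.\ \cite{Fu} proved a Tracy--Widom limit for a statistic computed from a single pair. Their theorem, which is the one we improve, needs independent networks, probabilities bounded away from 0 and 1, balanced communities, exact recovery of the labels, and $K=O(n^{1/6-\tau})$. They leave sparse, degree-corrected and mixed membership networks open. Maximum entry-wise statistics have Gumbel limits for $K=o(n/\log^2n)$ \cite{FuMax} or for sparse networks \cite{WuHu}, but still require the labels. Ghoshdastidar et al.\ \cite{GGCL} studied minimax separation rates in spectral norm. Jin et al.\ \cite{Jin} gave a cycle count test with a normal limit. It allows severe degree heterogeneity, and is shown to have full power when a spectral signal-to-noise ratio tends to infinity.

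Let $X$ and $Y$ be symmetric binary $n\times n$ matrices with zero diagonals. We assume that the pairs $(X_{ij},Y_{ij})$, $i<j$, are independent. The two members of a pair may be dependent, as is natural for repeated measurements. With $P^x=\bbE X$ and $P^y=\bbE Y$, we test
\begin{equation}\label{eq:problem}
H_0:P^x=P^y\quad\text{against}\quad H_1:P^x\neq P^y .
\end{equation}
This null hypothesis contains the hypothesis $(g_x,B_x)=(g_y,B_y)$ of \cite{Fu}.

Our procedure has three steps. We form the graph of pairs on which $X$ and $Y$ disagree. We compute its non-backtracking spectral radius and an associated eigenvector. We then use these to rescale $X-Y$ and its largest singular value. Theorem \ref{Thm:null} gives the Tracy--Widom limit of the resulting statistic for every $K\le n$, and at all densities from degrees $\gg\log n$ up to degrees of order $n$. It also shows that the two spectral edges are asymptotically independent, which determines the exact limiting size. Theorem \ref{Thm:power} and Proposition \ref{Prop:lower} show that the test reaches the detection threshold with the best constant. A change of statistic is necessary: by Proposition \ref{Prop:old}, the statistic of \cite{Fu} can diverge under $H_0$ for large $K$ even if the labels are known.

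Several ingredients come from earlier work. Conditioning on discordant pairs is McNemar's idea \cite{McNemar}; see \cite{Dan} for sign-flip calibration of graph tests. Our rescaling is the regularized Laplacian associated with the Bethe Hessian \cite{SKZ,DCT}, whose signed version was used for clustering in \cite{SKLZ}. Sodin \cite{Sodin} proved the Tracy--Widom law for randomly signed random regular graphs, and we follow the method of non-backtracking diagrams of \cite{FS,Sodin}, which builds on \cite{Soshnikov}. Liu and Zou \cite{LiuZou} treat doubly stochastic variance profiles, including signed graphs with degrees $\gg n^{2/3}$. Our graph is irregular, has an unknown profile, and may be much sparser. We handle it with a determinant identity of the type found by Anantharaman \cite{Anantharaman}, applied to the critically biased random walk of Lyons \cite{Lyons}.

For a symmetric matrix, $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues and $\sigma_1=\|\cdot\|$ is the spectral norm. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $\ell^p$ norm of a vector, and $\one$ for the vector of ones. The Tracy--Widom distribution function with index 1 is $F_1$.

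Section \ref{method} defines the test and states its null distribution and power. Section \ref{Discussion} discusses limitations. The proofs are in the Appendix.

\section{A Two-Sample Test Without Community Estimation}\label{method}

We first recall the statistic of \cite{Fu}. Let $\widehat B^x$ and $\widehat B^y$ be the matrices of block averages for the fitted labels $\widehat g_x$ and $\widehat g_y$. The statistic is $n^{2/3}[\sigma_1(\tilde A)-2]$, where $\tilde A_{ii}=0$ and, for $i\ne j$,
\[
\tilde A_{ij}=\frac{X_{ij}+Y_{ij}-2\widehat P_{ij}}{\sqrt{2(n-1)\widehat P_{ij}(1-\widehat P_{ij})}},\qquad
\widehat P_{ij}=\Big(\widehat B^x_{\widehat g_x(i)\widehat g_x(j)}\widehat B^y_{\widehat g_y(i)\widehat g_y(j)}\Big)^{1/2}.
\]
Its limit theorem cannot be extended to all $K$.

\begin{Prop}\label{Prop:old}
Let $X$ and $Y$ be independent samples from one block model with $K$ communities of equal size and probabilities bounded away from 0 and 1. If $n^{3/4}\ll K\le n^{0.9}$ and the true labels are used, then $\lambda_1(\tilde A)\to\infty$ in probability.
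\end{Prop}

We work instead with
\[
Z=X-Y,\qquad A=(|Z_{ij}|),\qquad V=\bbE A=\big(\bbP\{X_{ij}\ne Y_{ij}\}\big).
\]
The graph $G$ with adjacency matrix $A$ is the \emph{disagreement graph}. Let $d_i$ be its degrees and $D=\diag(d_i)$. Under $H_0$ we have $\bbP\{Z_{ij}=1\}=\bbP\{Z_{ij}=-1\}$. Hence, given $G$, the entries of $Z$ on the edges of $G$ are independent uniform signs.

Let $\rho$ be the largest real number $r$ for which $r^2I-rA+D-I$ is singular. It exists because $r=1$ has this property. If $G$ contains a cycle, $\rho$ is its non-backtracking spectral radius. If $G$ is connected, the Perron--Frobenius theorem gives a positive vector $\psi$, unique up to scale, with
\begin{equation}\label{eq:psi}
(\rho^2I-\rho A+D-I)\psi=0 .
\end{equation}
Both are found from one eigenvalue problem of size $2n$. Define
\begin{equation}\label{eq:Z}
b_i=d_i+\rho-1,\qquad \tilde Z_{ij}=\frac{2\sqrt\rho\,(X_{ij}-Y_{ij})}{\sqrt{b_ib_j}},\qquad M=\frac{\|\psi\|_1}{\|\psi\|_3}.
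\end{equation}
Our test statistic is
\[
T_n=M[\sigma_1(\tilde Z)-2],
\]
and the rule at level $\alpha$ is
\begin{equation}\label{eq:rej}
\text{reject $H_0$ if }\ T_n\ge c_\alpha:=F_1^{-1}\big(\sqrt{1-\alpha}\big).
\end{equation}
If $G$ is disconnected we do not reject. This event has vanishing probability under the assumptions below. For a regular graph $G$ we have $M=n^{2/3}$ and $\tilde Z=Z/\sqrt{d_1-1}$.

\subsection{The Asymptotic Null Distribution}\label{null}

Our assumptions concern only the disagreement probabilities.

\begin{Ass}\label{Ass:1}
There is a sequence $d=d(n)$ with $d/\log n\to\infty$ such that $V_{ij}\le d/n$ for all $i,j$.
\end{Ass}

\begin{Ass}\label{Ass:2}
There are a constant $c_0>0$ and a fixed positive integer $L$ such that $(V^L)_{ij}\ge c_0d^L/n$ for all $i,j$.
\end{Ass}

Both hold, with $L=2$, if the off-diagonal entries of $V$ have a common order $p\gg(\log n)/n$. For independent networks under $H_0$ we have $V_{ij}=2P^x_{ij}(1-P^x_{ij})$. The setting of \cite{Fu} is therefore covered with $d=n$, for any number and sizes of communities. So are sparse block models, degree-corrected models and mixed membership models whose edge probabilities have a common order and stay away from 1. Assumption \ref{Ass:2} also permits many zero entries. No rank condition is imposed.

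\begin{Thm}\label{Thm:null}
Suppose that Assumptions \ref{Ass:1} and \ref{Ass:2} hold. Under $H_0$, for all real $x$ and $x'$,
\[
\bbP\Big\{M[\lambda_1(\tilde Z)-2]\le x,\ M[-\lambda_n(\tilde Z)-2]\le x'\ \Big|\ G\Big\}\longrightarrow F_1(x)F_1(x')
\]
in probability. In particular, the same limit holds without conditioning.
\end{Thm}

The centering is exactly 2 at every density. In contrast, a deterministic normalization of a sparse random graph can lead to a shifted edge with Gaussian fluctuations \cite{HLY}. Since $T_n$ is the larger of the two variables in Theorem \ref{Thm:null}, we obtain the size of the test.

\begin{Cor}\label{Cor:size}
Under the conditions of Theorem \ref{Thm:null}, $\bbP\{T_n\le x\}\to F_1(x)^2$ for every $x$. Hence the rule \eqref{eq:rej} has limiting size $\alpha$.
\end{Cor}

\subsection{The Asymptotic Power}

The relevant signal-to-noise ratio is $\|P^x-P^y\|/\|V\|^{1/2}$.

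\begin{Thm}\label{Thm:power}
Suppose that Assumptions \ref{Ass:1} and \ref{Ass:2} hold, together with one of the following conditions:
\begin{itemize}
\item[(i)] $\|P^x-P^y\|\ge(1+\varepsilon)\|V\|^{1/2}$ for a fixed $\varepsilon>0$, and $\max_{ij}|P^x_{ij}-P^y_{ij}|\to0$;
\item[(ii)] $\|P^x-P^y\|\ge C_1\|V\|^{1/2}$, where $C_1$ is a sufficiently large constant depending on $c_0$ and $L$.
\end{itemize}
Then $\bbP\{T_n\ge cn^{2/3}\}\to1$ for some $c>0$.
\end{Thm}

Because $|P^x_{ij}-P^y_{ij}|\le V_{ij}$, the second requirement in (i) is automatic when $d=o(n)$.

\begin{Cor}\label{Cor:power}
Under the conditions of Theorem \ref{Thm:power}, the power of \eqref{eq:rej} tends to 1. The rule that rejects when $T_n\ge\log n$ also has power tending to 1, and its size tends to 0 under the conditions of Theorem \ref{Thm:null}.
\end{Cor}

No test can achieve the last conclusion with a constant below 1, even for two communities.

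\begin{Prop}\label{Prop:lower}
Fix $\theta\in(0,1)$, and let $p\le1/2$ satisfy $np/\log n\to\infty$. Consider any sequence of tests whose size tends to 0 when $X$ and $Y$ are independent Erd\H{o}s--R\'enyi graphs with parameter $p$. There are pairs of independent block models with at most two communities, satisfying Assumptions \ref{Ass:1} and \ref{Ass:2}, $\max_{ij}|P^x_{ij}-P^y_{ij}|\to0$ and $\|P^x-P^y\|/\|V\|^{1/2}\to\theta$, against which the power tends to 0.
\end{Prop}

\section{Discussion}\label{Discussion}

In a two-sample problem each network can center the other, and the disagreement graph contains what is needed to normalize their difference. This is why the number of communities does not appear in our results. By conditioning, Theorem \ref{Thm:null} also covers two noisy measurements of a latent network with arbitrarily dependent edges, provided that our hypotheses hold given that network.

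Some limitations remain. Our assumptions force the expected disagreement degrees to have the same order, whereas the test of \cite{Jin} allows stronger heterogeneity. Degrees of order $\log n$ or smaller are not covered. Finally, the results are asymptotic, and we report no numerical experiments. For small networks, $T_n$ can be calibrated exactly by flipping the signs of $Z$ at random, which leaves $\rho$ and $\psi$ unchanged.

\section{Appendix}

Constants $c,C>0$ may change from line to line. They may depend on $c_0$, $L$ and other objects declared fixed. The symbol $\Lambda\ge1$ denotes a deterministic sequence of size $n^{o(1)}$. We normalize $\psi$ by $\|\psi\|_2^2=n$ and put
\[
\mu=\|V\|,\qquad W=\tilde Z/2,\qquad \kappa_p=\frac1n\sum_i\psi_i^p,\qquad \ell_*=(n/\kappa_3^2)^{1/3}.
\]
Then
\begin{equation}\label{eq:scales}
M=\ell_*^2\kappa_1\kappa_3=\frac{n\kappa_1}{\ell_*\kappa_3}.
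\end{equation}

Each edge $\{i,j\}$ of $G$ gives two directed edges. Write $e\to e'$ if $e=(i,j)$ and $e'=(j,k)$ with $k\ne i$, and let $Q_{ee'}=\rho^{-1}1\{e\to e'\}$. A walk $e_1\to\dots\to e_t$ is \emph{non-backtracking}. It is a \emph{circuit} if also $e_t\to e_1$, so a circuit has a distinguished first step. Let $N_t(i,j)$ count the non-backtracking walks of length $t$ from $i$ to $j$, with $N_0=I$. Let $N_t^F$ be the same matrix for a subgraph $F$. The length of a walk $\gamma$ is $|\gamma|$, and the number of edges of $F$ is $|F|$.

We use four known results.

\begin{itemize}
\item[(F1)] \cite[Theorem 5.2]{LeiRinaldo} Under Assumption \ref{Ass:1}, $\|A-V\|\le C\sqrt d$ with probability tending to 1.

\item[(F2)] \cite[Theorem 2]{WF} Give weights $x_e$ to the directed edges, and set $\cB_{ee'}=1\{e\to e'\}x_{e'}$. Then $\det(I-\cB)=\det(\mathcal M)\prod_{\{i,j\}}(1-x_{ij}x_{ji})$, where
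\[
\mathcal M_{ii}=1+\sum_{j\sim i}\frac{x_{ij}x_{ji}}{1-x_{ij}x_{ji}},\qquad \mathcal M_{ij}=-\frac{x_{ij}}{1-x_{ij}x_{ji}}\quad(i\sim j),
\]
and the other entries of $\mathcal M$ vanish.

\item[(F3)] \cite{Soshnikov} Let $Z$ have zero diagonal and independent uniform signs above it. Any fixed number of the largest points $n^{2/3}[\lambda_i(Z/\sqrt n)-2]$ converge jointly to the largest points of the GOE edge process. The top point of this process has law $F_1$.

\item[(F4)] \cite{Talagrand} A convex $a$-Lipschitz function of independent variables in $[-1,1]$ differs from its median by more than $\delta$ with probability at most $4\exp(-c\delta^2/a^2)$.
\end{itemize}

The number of points of the GOE edge process in a half-line $(x,\infty)$ has exponential moments. Indeed, the GUE spectrum has the law of every second point in a superposition of two GOE spectra \cite{FR}. The count is therefore stochastically bounded by $2N+1$, where the corresponding GUE edge count $N$ is a sum of independent Bernoulli variables with finite mean.

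The following lemmas use Assumptions \ref{Ass:1} and \ref{Ass:2} but not $H_0$. All error terms are uniform on the event $\cG$ of the first lemma.

\begin{Lem}\label{Lem:graph}
There are $t_0=\lceil C\log n\rceil$ and an event $\cG$, determined by $G$ and of probability tending to 1, on which the following hold.
\begin{itemize}
\item[(a)] We have $\mu\asymp d$ and $\rho=\mu+O(\sqrt d)$. Uniformly in $i$, we have $d_i=(V\one)_i+o(d)\asymp d$, $\psi_i\asymp1$ and $(A\psi)_i=(1+o(1))\rho\psi_i$.
\item[(b)] The vector $\xi_{ij}=\psi_j-\psi_i/\rho$ is fixed by $Q$, and $(\xi_{ji})$ is fixed by $Q^\top$. For all $t\ge0$, the row sums of $Q^t$ and of $\rho^{-t}N_t$ are at most $C$. Uniformly in the indices and in $t\ge t_0$,
\[
N_t(i,j)=(1+o(1))\frac{\rho^t\psi_i\psi_j}{n},\qquad (Q^t)_{(i,j),(k,l)}=(1+o(1))\frac{\psi_j\psi_k}{n\rho}.
\]
\item[(c)] For every $t$, there are at most $\Lambda\rho^t$ rooted oriented simple cycles of length $t$.
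\item[(d)] Every subgraph $F$ with $|F|\le n^{0.4}$ satisfies $\big\|\sum_{t\ge0}(2/\sqrt\rho)^tN_t^F\big\|\le\Lambda$.
\end{itemize}
In particular, $G$ is connected, $\ell_*\asymp n^{1/3}$ and $M\asymp n^{2/3}$.
\end{Lem}

\begin{proof}
The assumptions give $c_0^{1/L}d\le\mu\le d$. Let $\varphi$ be the Perron vector of $V$, with $\|\varphi\|_2^2=n$. The equations $V\varphi=\mu\varphi$ and $V^L\varphi=\mu^L\varphi$ show that $\varphi_i\asymp\|\varphi\|_1/n$. Hence $\varphi_i\asymp1$ and $(V\one)_i\asymp d$. Since $V_{ij}\le C\mu\varphi_i\varphi_j/n$, we also get
\begin{equation}\label{eq:Vt}
(V^t)_{ij}\le C\mu^t/n\qquad(t\ge1).
\end{equation}
The stochastic matrix $(V^L)_{ij}\varphi_j/(\mu^L\varphi_i)$ has entries at least $c/n$. By Doeblin's bound, the other eigenvalues of $V$ have modulus at most $(1-3\eta)\mu$ for a constant $\eta\in(0,1/4)$.

(a) The degree estimate follows from Bernstein's inequality. Put $A_r=A-(D-I)/r$. By (F1), $\|A_r-V\|\le C\sqrt d$ for all complex $r$ with $|r|\ge\mu/2$. By continuity, $\rho$ is the largest solution of $r=\lambda_1(A_r)$, so $\rho=\mu+O(\sqrt d)$. The top eigenvalue of $A_\rho$ is simple, with a gap of order $d$. Its eigenvector $\psi$ satisfies $\|\psi-\varphi\|_2=o(\sqrt n)$. Equation \eqref{eq:psi} gives $(A\psi)_i=(\rho+O(1))\psi_i$.

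To control the entries of $\psi$ we leave out one vertex, as in \cite{AFWZ}. Let primes refer to the graph with the edges at $i$ deleted. The estimates just given for $\rho$ and $\psi$ apply to it, because $\|A-A'\|\le\sqrt{d_i}$. Put $\beta=\|(A_\rho-A'_{\rho'})\psi\|_2$. Taking the inner product with $\psi'$ gives $\sqrt n|\rho-\rho'|\le2\beta$. Expanding the difference of the matrices gives
\[
\beta\le Cd\|\psi\|_\infty+C\sqrt n|\rho-\rho'|/d .
\]
Thus $\beta\le Cd\|\psi\|_\infty$, and the spectral gap yields $\|\psi-\psi'\|_2\le C\|\psi\|_\infty$. The vector $\psi'$ is independent of row $i$ of $A$. By Bernstein's inequality, with probability tending to 1 and simultaneously for all $i$,
\[
|((A-V)\psi)_i|\le C\sqrt{d\log n}\,\|\psi'\|_\infty+C\sqrt d\,\|\psi-\psi'\|_2=o(d)\|\psi\|_\infty .
\]
Also $\|V(\psi-\varphi)\|_\infty\le dn^{-1/2}\|\psi-\varphi\|_2=o(d)$. Together these give $\|\psi-\varphi\|_\infty=o(1+\|\psi\|_\infty)$, and hence $\psi_i\asymp1$.

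(b) The two fixed vector identities follow from \eqref{eq:psi}. They imply the row sum bounds, since $\xi_e\asymp1$ and $d_i\asymp\rho$. We have $N_1=A$, $N_2=A^2-D$, and $N_{t+1}=AN_t-(D-I)N_{t-1}$ for $t\ge2$. Therefore, for large $|r|$,
\[
\sum_{t\ge0}N_tr^{-t-1}=(1-r^{-2})(rI-A_r)^{-1}.
\]
On the region $|r|\ge(1-2\eta)\mu$, $|r-\mu|\ge\eta\mu$, the inverse exists, has norm $O(1/d)$, and differs from $(rI-V)^{-1}$ by $o(1/d)$. Interpolating from $V$ to $A_r$ and using the argument principle, we see that $\det(rI-A_r)$ has exactly one zero in $|r-\mu|<\eta\mu$, counted with multiplicity. This zero is $\rho$. The residue of the inverse at $\rho$ is a scalar multiple of $\psi\psi^\top/n$. The scalar is $1+o(1)$, by comparison of the contour integrals on $|r-\mu|=\eta\mu$. Moving the contour for $N_t$ to $|r|=(1-2\eta)\mu$ leaves a remainder of norm $O((1-2\eta)^t\mu^t)$. This proves the estimate for $N_t$. Finally, $\rho^{t+1}(Q^{t+1})_{(i,j),(k,l)}$ differs from $N_t(j,k)$ by at most $N_{t-1}(i,k)+N_{t-1}(j,l)$. After increasing $t_0$, the estimate for $Q^t$ follows.

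(c) For $t\ge t_0$ use (b). For $t<t_0$, the expected number is at most $C\mu^t$ by \eqref{eq:Vt}. Apply Markov's inequality, and note that $(\mu/\rho)^t\le\exp(Ct_0/\sqrt d)=n^{o(1)}$.

(d) Let $t_1\ge0$ be the largest integer with $d^{t_1}\le n^{0.9}$. Then $t_1=o(\log n)$. We claim that, with probability tending to 1, $N_{t_1}(i,j)\le C^{t_1}$ for all $i,j$.

Build the union of the walks counted by $N_{t_1}(i,j)$ as follows. Start with a shortest path from $i$ to $j$ in this union. If some walk uses an edge not yet included, follow it from the first such step until it meets a vertex already present, including vertices just added. This adds $t\le t_1$ new edges and $t-1$ new vertices. The expected number of configurations made of an initial path and 30 such additions is at most
\[
n(t_1+1)d^{t_1}\big[C(t_1+1)^3d^{t_1}/n\big]^{30}\le n^{-1.1+o(1)}.
\]
So, with probability tending to 1, every union needs fewer than 30 additions and has bounded maximum degree. This proves the claim.

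By choosing the last step of a walk first, we see that the row sums of the symmetric matrix $N^F_{t_1+1}$ are at most $2|F|C^{t_1}$. Since $d^{t_1+1}>n^{0.9}$,
\[
(2/\sqrt\rho)^{t_1+1}\|N^F_{t_1+1}\|\le n^{-0.05+o(1)}\le1/2 .
\]
Moreover $\|N_1^F\|\le\|A-V\|+2|F|d/n\le C\sqrt d$, because $d\asymp\mu\le n$. Since $N^F_{t+t'}\le N^F_tN^F_{t'}$ entrywise, the norm in (d) is at most $2\sum_{t\le t_1}C^t=n^{o(1)}$.
\end{proof}

We next count tuples $\bg=(\gamma_1,\dots,\gamma_k)$ of circuits. Put $|\bg|=\sum_a|\gamma_a|$, and give $\bg$ the weight
\[
w(\bg)=\prod_{a=1}^k\frac{\rho^{-|\gamma_a|/2}}{|\gamma_a|}.
\]
Call $\bg$ \emph{even} if it traverses each undirected edge an even number of times in total. Call it \emph{connected} if the union $\Gamma$ of its circuits is connected. The graph $\Gamma$ has minimum degree at least 2. Its \emph{excess} $s$ is the number of edges minus the number of vertices.

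A connected $\Gamma$ with $s=0$ is a cycle. If $s\ge1$, it consists of \emph{branch vertices}, of degree at least 3, joined by \emph{chains} whose interior vertices have degree 2. Circuits traverse chains from end to end. A chain is \emph{heavy} if it is traversed more than twice, and \emph{short} if its length is less than $t_0$. A connected even tuple with $s\ge1$ is \emph{regular} if all branch vertices have degree 3 and no chain is heavy or short.

\begin{Lem}\label{Lem:count}
The event $\cG$ can be chosen so that the following hold on it for every fixed $k$, all large $n$, and $n^{1/3}\le\ell\le n^{0.35}$. Among the connected even $k$-tuples with $|\bg|\le\ell$ and positive excess:
\begin{itemize}
\item[(a)] the regular ones with excess $s$ have total weight at most $[C\ell^3/(ns^2)]^s$;
\item[(b)] the irregular ones have total weight at most $n^{-0.01}\exp(C\ell^{3/2}n^{-1/2})$.
\end{itemize}
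\end{Lem}

\begin{proof}
Let $\Gamma$ have $m$ chains and $v$ branch vertices $x$, of degrees $k_x$. Put $j=\sum_x(k_x-3)$. Then $m-v=s$ and $s<m=3s-j$. Fix also the set of heavy chains. Let $h$ be their number, $F$ their union, and $U$ the set of their endpoints. Then $|U|\le2h$ and $\sum_{x\in U}k_x\le6h+j$.

\emph{Circuits on a given graph.} The factors $1/|\gamma_a|$ allow us to count circuits up to rotation. Mark and number two traversals of every chain. All unmarked steps lie in $F$, and their number $p$ is at least $|F|$. Thus
\[
\rho^{-|\bg|/2}\le\rho^{-|\Gamma|}2^{-|F|}(2/\sqrt\rho)^{p}.
\]
The marked traversals have $4m$ ends, of which $2k_x$ are at $x$. The stretches between successive marked traversals pair these ends. Each stretch is a non-backtracking walk in $F$, possibly of length 0. The pairing and the stretches determine, up to order and orientation, all circuits that contain a marked traversal.

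Let $R$ be the restriction of $\sum_t(2/\sqrt\rho)^tN_t^F$ to the branch vertices. It is block diagonal, equals the identity outside $U$, and has norm at most $\Lambda$. Let $\mathcal R$ be the matrix indexed by the $4m$ ends, obtained by repeating row and column $x$ of $R$ exactly $2k_x$ times. The sum over pairings and stretches is at most the hafnian $\operatorname{haf}\mathcal R$, the sum over pairings of the products of the corresponding entries. Each circuit without a marked traversal contributes a factor of at most $\sum_{x\in U}R_{xx}\le2h\Lambda$.

Two pairings together form a union of even cycles. Orient each cycle so that its least element is left along the first pairing. This gives an injection into permutations that preserves weights, so $(\operatorname{haf}\mathcal R)^2\le\operatorname{per}\mathcal R$. Further,
\[
\operatorname{per}\mathcal R=\langle\zeta,R^{\otimes4m}\zeta\rangle\prod_x(2k_x)!,
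\]
where $\zeta$ is the unit vector obtained by symmetrizing the basis tensor with multiplicities $2k_x$. Applying this to each of the two blocks of $R$ gives
\[
\operatorname{haf}\mathcal R\le\Lambda^{6h+j}\prod_x\sqrt{(2k_x)!}\le4^m\Lambda^{6h+j}\prod_xk_x!.
\]
The tuples with the given $\Gamma$ and $F$ therefore have total weight at most
\begin{equation}\label{eq:given}
C^s\Lambda^j(3\Lambda)^{(k+6)h}\,2^{-|F|}\rho^{-|\Gamma|}\prod_xk_x! .
\end{equation}

\emph{The sum over graphs.} There are $v!\prod_xk_x!$ ways to label the branch vertices and order the chain ends at each. A graph labelled in this way is determined by its degree sequence, a pairing of the $2m$ chain ends, the chain lengths, and an embedding in $G$. There are at most $4^m$ degree sequences and at most $2^mm!$ pairings. The product of factorials in \eqref{eq:given} cancels, and the remaining factor is at most $C^sm!/v!\le(Cs)^s$.

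Fix the images of the branch vertices, in at most $n^v$ ways. Assign the factor $\rho^{-t}$ to a chain of length $t$. On $\cG$, summing over the image of a chain that is not short gives at most $C/n$, by Lemma \ref{Lem:graph}(b). After using this bound, take the expectation over $G$ for the short chains. Their images are edge-disjoint, so by \eqref{eq:Vt} and $(\mu/\rho)^t\le n^{o(1)}$ each gives at most $\Lambda/n$.

To sum over the lengths, insert the factor $\exp(m-m|\Gamma|/\ell)\ge1$. Apart from its factor $1/n$, a chain that is neither heavy nor short then contributes at most $C\sum_{t\ge1}\e^{-mt/\ell}\le C\ell/s$. Any other chain contributes at most some $\Lambda_1=n^{o(1)}$, including its share of the powers of $\Lambda$ in \eqref{eq:given}. For heavy chains this uses the factor $2^{-|F|}$. We take $\Lambda_1\ge\Lambda$.

Suppose that $q$ chains are heavy or short. The types of the chains can be chosen in at most $C^s$ ways. The expectation of $1_\cG$ times the total weight for given $s,j,q$ is thus at most
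\begin{equation}\label{eq:count}
\Big(\frac{Cs}{n}\Big)^s\Lambda_1^{j+q}\Big(\frac\ell s\Big)^{3s-j-q}
=\Big(\frac{C\ell^3}{ns^2}\Big)^s\Big(\frac{\Lambda_1s}{\ell}\Big)^{j+q}.
\end{equation}
If $j=q=0$, no expectation was needed, and we have (a).

Otherwise $1\le j+q\le3s$ and $s\le\ell$. For $s\le n^{0.3}$, the last factor in \eqref{eq:count} is at most $n^{-0.03}$. For $s>n^{0.3}$, the whole expression is at most $n^{-s/2}$. Since
\begin{equation}\label{eq:series}
\sum_{s\ge1}(x/s^2)^s\le\e^{2\sqrt x}\qquad(x>0),
\end{equation}
the expected irregular weight on $\cG$ is at most $n^{-0.03}\exp(C\ell^{3/2}n^{-1/2})$. Markov's inequality on a dyadic grid of values of $\ell$ proves (b) for each $k$, with probability tending to 1. We intersect $\cG$ with these events for $k\le k_n$, where $k_n\to\infty$ slowly enough.
\end{proof}

\begin{Lem}\label{Lem:embed}
Fix $\delta\in(0,1)$ and a connected multigraph that is either cubic with excess $s\ge1$, or a single loop with $s=0$. Form $\Gamma_0$ by replacing its edges with chains of lengths in $[\delta\ell_*,\ell_*/\delta]$. On $\cG$, uniformly in these lengths, the number of injective homomorphisms $\Gamma_0\to G$ is
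\[
(1+o(1))\rho^{|\Gamma_0|}\ell_*^{-3s}.
\]
For all but a fraction $o(1)$ of them, the average of $\psi$ along every chain is $\kappa_3+o(1)$.
\end{Lem}

\begin{proof}
Call the vertices of the multigraph \emph{junctions}. Consider all homomorphisms that are non-backtracking along each chain. In the cubic case, Lemma \ref{Lem:graph}(b) shows that their number is $(1+o(1))\rho^{|\Gamma_0|}n^{-3s}(n\kappa_3)^{2s}$. For the loop it is $(1+o(1))\rho^{|\Gamma_0|}$. Both agree with the stated value. Choose one such map $\chi$ uniformly. We show that it is injective with probability $1-o(1)$.

We need two bounds. First, a given path of length $t\le3t_0$ in $\Gamma_0$ has a prescribed image with probability at most $C\rho^{-t}/n$. Second, two given vertices at distance more than $3t_0$ have prescribed images with probability at most $C/n^2$. To prove them, join the path, or each of the two vertices, to a junction if one lies within distance $t_0$. Sum over the images of the joining segments using the row sum bound in Lemma \ref{Lem:graph}(b). Every remaining piece of a chain has length $t'\ge t_0$, and so has at most $C\rho^{t'}/n$ images with given endpoints. The number of pieces exceeds the number of free junctions by $s+1$ in the first case and by $s+2$ in the second. This gives both bounds.

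If $\chi$ is not injective, choose two vertices with the same image at minimal distance $t\ge2$. The case $t>3t_0$ has probability $O(\ell_*^2/n)$. If $3\le t\le3t_0$, a shortest path between them maps to a simple cycle. By Lemma \ref{Lem:graph}(c), this has probability $O(\ell_*t_0\Lambda/n)$. If $t=2$, the middle vertex is a junction. There are $O(1)$ such paths and $O(nd)$ possible images, so the probability is $O(1/d)$. All three probabilities tend to 0.

Finally, take two vertices on a chain at distance at least $t_0$ from each other and from the junctions. Splitting the chain at them and using Lemma \ref{Lem:graph}(b), we find that their images are $i$ and $j$ with probability at most $(1+o(1))\psi_i^2\psi_j^2/n^2$. Their joint law is therefore within $o(1)$ in total variation of the product of two copies of the law $(\psi_i^2/n)$. Under that law $\psi$ has mean $\kappa_3$. Chebyshev's inequality finishes the proof.
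\end{proof}

We now relate circuits to the spectrum of $W$. For a directed edge $(i,j)$, consider the tree of non-backtracking walks that begin with this edge, rooted at $i$. A walker at a copy of a vertex $x$ moves to its parent with probability $\rho/b_x$, and to each of its $d_x-1$ children with probability $1/b_x$. Let $f_{ij}(u)$ be the generating function of the time needed to reach the root from $j$. Conditioning on the first step gives
\begin{equation}\label{eq:f}
b_jf_{ij}=u\rho+uf_{ij}\sum_{k\sim j,\,k\ne i}f_{jk}.
\end{equation}

\begin{Lem}\label{Lem:passage}
On $\cG$, uniformly in $(i,j)$ and $0<\theta\le Mn^{-1/2}$,
\[
1-f_{ij}(\e^{-\theta/M})=(1+o(1))\frac{\psi_j\sqrt{2\theta}}{\ell_*\kappa_3}.
\]
In particular, $f_{ij}(1)=1$.
\end{Lem}

\begin{proof}
Put $\epsilon=\theta/M$ and $y_{ij}=1-f_{ij}(\e^{-\epsilon})\in(0,1)$. Equation \eqref{eq:f} becomes
\begin{equation}\label{eq:y}
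y_{ij}-(Qy)_{ij}+\frac{y_{ij}^2}{1-y_{ij}}=(\e^\epsilon-1)\frac{b_j}{\rho}.
\end{equation}
Note that $\sum_jd_j\psi_j=\one^\top A\psi=(1+o(1))n\rho\kappa_1$. Multiplying \eqref{eq:y} by $\xi_{ji}$ and summing over directed edges therefore gives
\begin{equation}\label{eq:pair}
\sum_{(i,j)}\frac{\psi_iy_{ij}^2}{1-y_{ij}}=(2+o(1))\epsilon n\rho\kappa_1 .
\end{equation}
By the Cauchy--Schwarz inequality, $\bar y:=(n\rho)^{-1}\sum_{(i,j)}\psi_iy_{ij}\le C\sqrt\epsilon$. From \eqref{eq:y} we have $y\le Qy+C\epsilon$ entrywise. Iterating $t_0$ times and using Lemma \ref{Lem:graph}(b) gives $\|y\|_\infty\le C\bar y+Ct_0\epsilon\le C\sqrt\epsilon$. Now \eqref{eq:y} gives $y=Qy+O(\epsilon)$, and a second iteration yields $y_{ij}=\bar y\psi_j+o(\sqrt\epsilon)$. Substituting this into \eqref{eq:pair}, we obtain $\bar y^2\kappa_3=(2+o(1))\epsilon\kappa_1$. The claim follows from \eqref{eq:scales}.
\end{proof}

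Let $\cB(u)$ be the matrix in (F2) with weights $x_{ij}=Z_{ij}f_{ij}(u)/\sqrt\rho$. Put $q_{ij}=f_{ij}f_{ji}/(\rho-f_{ij}f_{ji})$. The next identity is a version of the determinant formula in \cite{Anantharaman}.

\begin{Lem}\label{Lem:det}
On $\cG$, as power series in $u$,
\[
\sum_{m\ge1}\frac{u^m}{m}\tr W^m=\Phi(u)+\sum_{\ell\ge1}\frac1\ell\tr\cB(u)^\ell,
\]
where $\Phi(0)=0$ and $u\Phi'(u)=2\sum_{\{i,j\}}q_{ij}(u)$.
\end{Lem}

\begin{proof}
Let $h_i=b_i/(b_i-u\sum_{k\sim i}f_{ik})$. Equation \eqref{eq:f} says that $f_{ij}/(\rho-f_{ij}f_{ji})=uh_j/b_j$. Hence
\begin{equation}\label{eq:hq}
h_i=1+\sum_{j\sim i}q_{ij},\qquad q_{ij}(1+q_{ij})=\frac{u^2\rho h_ih_j}{b_ib_j}.
\end{equation}
The matrix $\mathcal M$ in (F2) is then $(\diag(b_i)-u\sqrt\rho Z)\,\diag(h_i/b_i)$. Thus $\det(I-\cB(u))=\e^{\Phi(u)}\det(I-uW)$, with
\[
\Phi=\sum_i\log h_i-\sum_{\{i,j\}}\log(1+q_{ij}).
\]
Taking logarithms gives the expansion. Let a dot denote $u\,\partial_u$. Take the logarithmic derivative of the second identity in \eqref{eq:hq}, multiply by $q_{ij}$, and sum over edges. This gives
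\[
2\sum\dot q_{ij}-\sum\frac{\dot q_{ij}}{1+q_{ij}}=2\sum q_{ij}+\sum_i(h_i-1)\frac{\dot h_i}{h_i}.
\]
Since $\sum_i\dot h_i=2\sum\dot q_{ij}$, we conclude that $\dot\Phi=2\sum q_{ij}$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:null}}

Fix any sequence of graphs belonging to $\cG$. It suffices to prove the limit along this sequence, so probabilities and expectations now refer only to the signs. For $\phi\in C_c^\infty(0,\infty)$ and $\varsigma\in\{+1,-1\}$, define
\[
\Xi_\varsigma(\phi)=\sum_{m\ge1}\frac{\phi(m/M)}{m}\tr(\varsigma W)^m .
\]
We show that, after a truncation, these variables have limiting moments that do not depend on the graphs. We then identify the limit by means of the complete graph.

For a circuit $\gamma$, let $Z_\gamma$ be the product of the signs along it. Let $\tau_\gamma$ be a random variable with generating function $f_\gamma=\prod_{e\in\gamma}f_e$, and let $\phi_\gamma$ be the mean of $\phi(\tau_\gamma/M)$. Each $f_e$ is odd, and $\Phi=\sum_m\Phi_mu^m$ is even. Lemma \ref{Lem:det} therefore gives
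\begin{equation}\label{eq:expand}
\Xi_\varsigma(\phi)=\sum_m\phi(m/M)\Phi_m+\sum_\gamma\varsigma^{|\gamma|}Z_\gamma\frac{\rho^{-|\gamma|/2}}{|\gamma|}\phi_\gamma .
\end{equation}
Let $\Xi^\circ_\varsigma(\phi)$ be the same expression with the last sum restricted to $|\gamma|\le\ell_0:=\lfloor n^{0.34}\rfloor$.

\medskip\noindent\emph{Step 1: the coefficients.} The measure $\nu_n=M^{-1}\sum_mm\Phi_m\delta_{m/M}$ is nonnegative. For fixed $\theta>0$, Lemmas \ref{Lem:passage} and \ref{Lem:det} and \eqref{eq:scales} give
\[
\int(1-\e^{-\theta a})\,\nu_n(da)=\frac{2+o(1)}{M\rho}\sum_jd_j\frac{\psi_j\sqrt{2\theta}}{\ell_*\kappa_3}\longrightarrow2\sqrt{2\theta}.
\]
Apply the continuity theorem for Laplace transforms to $(1-\e^{-a})\nu_n(da)$. It follows that
\begin{equation}\label{eq:tree}
\sum_m\phi(m/M)\Phi_m\longrightarrow\sqrt{2/\pi}\int_0^\infty\phi(a)a^{-5/2}\,da .
\end{equation}

For $|\gamma|\le\ell_0$ we have
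\begin{equation}\label{eq:phi}
|\phi_\gamma|\le C\min\big\{|\gamma|n^{-1/3},\ \exp(-c|\gamma|^2n^{-2/3})\big\}.
\end{equation}
The first bound follows from $|\phi(a)|\le C(1-\e^{-a})$ and Lemma \ref{Lem:passage}. For the second, note that
\[
|\phi_\gamma|\le C\e^{C\theta}f_\gamma(\e^{-\theta/M})\le C\exp(C\theta-c|\gamma|\sqrt\theta\,n^{-1/3}),
\]
and take $\sqrt\theta$ to be a small multiple of $|\gamma|n^{-1/3}$.

Let $\widehat\phi(x)$ be the mean of $\phi$ under the law with Laplace transform $\e^{-x\sqrt{2\theta}}$. This is a continuous function of $x$. If $|\gamma|\asymp\ell_*$ and the average of $\psi$ along $\gamma$ is $\kappa_3+o(1)$, then Lemma \ref{Lem:passage} and the continuity theorem give
\begin{equation}\label{eq:philim}
\phi_\gamma=\widehat\phi(|\gamma|/\ell_*)+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the cumulants.} Fix $k$, functions $\phi_1,\dots,\phi_k$ and signs $\varsigma_1,\dots,\varsigma_k$. Apart from the term \eqref{eq:tree} when $k=1$, the joint cumulant of the variables $\Xi^\circ_{\varsigma_a}(\phi_a)$ is
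\begin{equation}\label{eq:cum}
\sum_{\bg:\ |\gamma_a|\le\ell_0}\operatorname{cum}(Z_{\gamma_1},\dots,Z_{\gamma_k})\,w(\bg)\prod_a\varsigma_a^{|\gamma_a|}(\phi_a)_{\gamma_a}.
\end{equation}
The cumulant in this sum is bounded, and it vanishes unless $\bg$ is even and connected. If in addition all degrees of $\Gamma$ are at most 3 and each edge is used exactly twice, then no proper nonempty subfamily is even. Such a subfamily would be edge-disjoint from the other circuits, and would meet them at a vertex of degree at least 4. In this case the cumulant equals 1.

Group the tuples according to the integer $p$ with $(p-1)n^{1/3}<|\bg|\le pn^{1/3}$. By \eqref{eq:phi} and Lemma \ref{Lem:count}, the irregular tuples with positive excess contribute at most
\[
Cn^{-0.01}\sum_p\exp(-cp^2+Cp^{3/2})=o(1).
\]
The regular tuples with excess $s$ contribute at most $C\sum_p\e^{-cp^2}(Cp^3/s^2)^s$ in absolute value. By \eqref{eq:series} this is summable in $s$, so we may pass to the limit for each $s$ separately.

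Fix $s\ge1$, and label the branch vertices and chain ends as in Lemma \ref{Lem:count}. The regular contribution becomes a finite linear combination, with coefficients independent of $n$ and $G$, of sums over chain lengths $t_1,\dots,t_{3s}$ and embeddings. There is one sum for each labelled cubic multigraph and each way of covering its edges twice by $k$ circuits. In such a sum the circuit lengths are fixed linear forms $\ell_a(t)$.

For each length vector there are at most $C\rho^{|\Gamma|}n^{-s}$ embeddings. By \eqref{eq:phi}, the vectors outside $[\delta\ell_*,\ell_*/\delta]^{3s}$ therefore contribute an amount that tends to 0 with $\delta$, uniformly in large $n$. By Lemma \ref{Lem:embed} and \eqref{eq:philim}, the remaining vectors give
\[
\ell_*^{-3s}\sum_{t\in[\delta\ell_*,\ell_*/\delta]^{3s}}\ \prod_a\varsigma_a^{\ell_a(t)}\,\widehat\phi_a(\ell_a(t)/\ell_*)+o(1).
\]
If all $\varsigma_a$ are equal, the product of the signs is 1. This is then a Riemann sum, whose limit depends neither on the graphs nor on the common sign. If the $\varsigma_a$ are not all equal, some chain is shared by two circuits of opposite signs, since no proper subfamily is even. The summand alternates with the length of that chain, and the sum tends to 0 by uniform continuity.

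It remains to treat the case where $\Gamma$ is a cycle, say of length $t$, traversed $2p$ times in total. By Lemma \ref{Lem:graph}(c), these tuples have total weight at most
\begin{equation}\label{eq:cycles}
Cp^k\Lambda\rho^{-(p-1)t}/t .
\end{equation}
By the first bound in \eqref{eq:phi}, the terms with $p\ge2$ or $t<t_0$ contribute $O(\Lambda t_0n^{-1/3})=o(1)$. For $p=1$ and $t\ge t_0$, Lemma \ref{Lem:graph}(b) improves \eqref{eq:cycles} to $C/t$. Then \eqref{eq:phi} again reduces the sum to $t\in[\delta\ell_*,\ell_*/\delta]$, where Lemma \ref{Lem:embed} applies. Only $k\le2$ occurs. The limits for $k=1$ and $k=2$ are, respectively,
\[
\int_0^\infty\widehat\phi_1(2x)\frac{dx}{2x}\qquad\text{and}\qquad 2\cdot1\{\varsigma_1=\varsigma_2\}\int_0^\infty\widehat\phi_1(x)\widehat\phi_2(x)\frac{dx}{x}.
\]

Thus all joint moments of the $\Xi^\circ_\varsigma(\phi)$ converge, to limits that do not depend on the sequence of graphs. The limiting moments factorize over the two signs, and are the same for each sign.

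\medskip\noindent\emph{Step 3: removing the truncation.} Every product of signs has expectation 0 or 1. In the expansion of $\bbE[\tr\cB(1)^{\ell+t_0}]^2$, keep only the pairs of circuits that share the segment responsible for the last $t_0$ matrix factors. This gives
\[
\bbE[\tr\cB(1)^{\ell+t_0}]^2\ge\sum_{e,e'}\bbE\big[(\cB(1)^\ell)_{ee'}^2\big](Q^{t_0})_{e'e}\ge cn^{-2}\,\bbE\|\cB(1)^\ell\|_F^2 .
\]
An even pair of circuits is either connected or consists of two even circuits. Lemma \ref{Lem:count}, \eqref{eq:series} and \eqref{eq:cycles} therefore show that $\bbE\|\cB(1)^\ell\|_F^2\le\exp(Cn^{0.01})$ for $\ell_0\le\ell\le2\ell_0$.

Put $r=\exp(-n^{0.012}/M)$. Lemma \ref{Lem:passage} gives $f_e(r)^{\ell_0}\le\exp(-n^{0.0126})$ for large $n$. For $|u|=r$ and the same range of $\ell$, positivity of the sign expectations yields
\[
\bbE\|\cB(u)^\ell\|_F^2\le\max_ef_e(r)^{2\ell}\ \bbE\|\cB(1)^\ell\|_F^2\le\exp(-n^{0.0126}).
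\]
By Cauchy's formula, $\sup_{|u|\le r^2}\|\cB(u)^\ell\|_F$ is at most $(1-r)^{-1}\le n$ times the average of this norm on $|u|=r$. By Markov's inequality, there is an event $\Omega$ of probability tending to 1 on which
\[
\|\cB(u)^\ell\|_F\le\exp(-n^{0.0125})\qquad(|u|\le r^2,\ \ell_0\le\ell\le2\ell_0).
\]
On $\Omega$, submultiplicativity gives $\sum_{\ell>\ell_0}|\tr\cB(u)^\ell|\le n^2\exp(-n^{0.0125})$ for $|u|\le r^2$. Extracting the coefficient of $u^m$ for $m\le CM$ costs a factor of at most $r^{-2m}\le\exp(Cn^{0.012})$. Hence $\Xi_\varsigma(\phi)-\Xi_\varsigma^\circ(\phi)\to0$ uniformly on $\Omega$. Since all moments of $\Xi^\circ_\varsigma(\phi)$ are bounded, the variables $1_\Omega\Xi_\varsigma(\phi)$ have the limiting joint moments found in Step 2.

\medskip\noindent\emph{Step 4: identifying the limit.} On $\Omega$, let $\cP_\varsigma$ be the point process formed by the numbers $y_i=M\log|\lambda_i(W)|$ with $\varsigma\lambda_i(W)>0$. Off $\Omega$, let it be empty. Put $\cL_\varsigma(a)=\int\e^{ay}\,\cP_\varsigma(dy)$.

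Choose $a_1$ to the right of the support of $\phi$. The second derivative of $a\mapsto\phi(a)\e^{ay}/a$ has $L^1$ norm at most $C(1+\e^{a_1y})$. Apply Poisson summation to each eigenvalue, with alternating signs when $\varsigma\lambda_i(W)<0$. On $\Omega$ this gives
\begin{equation}\label{eq:poisson}
\Big|\Xi_\varsigma(\phi)-\int\phi(a)\cL_\varsigma(a)\frac{da}a\Big|\le CM^{-2}\Big(n+\sum_{i:\,y_i>0}\e^{a_1y_i}\Big).
\end{equation}
Take a nonzero test function $\phi_0\ge0$ supported to the right of $a_1$. Only even powers occur in $\Xi_+(\phi_0)+\Xi_-(\phi_0)$, so the last sum in \eqref{eq:poisson} is at most $C[\Xi_+(\phi_0)+\Xi_-(\phi_0)]$. Since $n/M^2\to0$, the right side of \eqref{eq:poisson}, multiplied by $1_\Omega$, tends to 0 in every $L^p$. The integrals in \eqref{eq:poisson} therefore also have the limiting moments of Step 2.

Taking $\phi\ge0$ positive near $a$, we see that $\cL_\varsigma(a)$ has bounded moments of all orders for each $a>0$. Hence $(\cP_+,\cP_-)$ is tight in the vague topology on $(-\infty,+\infty]$, and its limits have no point at $+\infty$. The bounds for smaller and larger $a$ control both tails of the integrals, and the higher moments give uniform integrability. So the joint moments of the integrals pass to every subsequential limit. As the test functions vary, they determine the Laplace transforms of the joint moment measures of that limit, and hence the measures themselves. These measures do not depend on the graphs, factorize over the two signs, and agree for the two signs.

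The deterministic complete graph satisfies Assumptions \ref{Ass:1} and \ref{Ass:2} with $V=A$, so everything above applies to it. For this graph, $M=n^{2/3}$ and $\tilde Z=Z/\sqrt{n-2}$. By (F3), its process $\cP_+$ converges to the GOE edge process with all points divided by 2.

For our original sequence, any subsequential limit therefore has the joint moment measures of two independent copies of this process. Their counts in half-lines have exponential moments, so the joint law of these counts is determined by its moments. It follows that $2M\log\lambda_1(W)$ and $2M\log(-\lambda_n(W))$ converge jointly to independent variables with law $F_1$. Since $\tilde Z=2W$ and $M\to\infty$, the theorem follows. \hfill$\square$

\subsection{Proof of Theorem \ref{Thm:power}}

Put $\Delta=P^x-P^y$ and $S=V/\mu$. After exchanging $X$ and $Y$ if necessary, there is a unit vector $v$ with $v^\top\Delta v=\|\Delta\|$. Define
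\[
J=\mu^{-1/2}Z-I-\diag(S\one).
\]
It suffices to show that $\lambda_1(J)\ge c$ with probability tending to 1. Indeed, Lemma \ref{Lem:graph}(a) gives $b_i/\rho=1+(S\one)_i+o(1)\asymp1$ and $\rho/\mu\to1$. A top eigenvector $x$ of $J$ then satisfies $\sqrt\rho\,x^\top Zx\ge(1+c')\sum_ib_ix_i^2$ for some $c'>0$. Thus $\lambda_1(\tilde Z)\ge2+2c'$ and $T_n\ge2c'M$.

In case (ii), the variance of $v^\top Zv$ is at most $2d/n$. Hence $v^\top Jv\ge C_1-C-o_p(1)$, which is enough.

In case (i), we build a test vector from self-avoiding paths, a device used for community detection in \cite{Massoulie}. Let $U=(Z-\Delta)/\sqrt\mu$. Put $x_0=v$ and
\[
x_t(i)=\sum U_{ii_1}U_{i_1i_2}\cdots U_{i_{t-1}i_t}v_{i_t},
\]
where the sum is over sequences with $i,i_1,\dots,i_t$ distinct. For a fixed integer $k$, let $a_t=1-t/k$ and $x=\sum_{t=0}^ka_tx_t$. Let $v^2=(v_i^2)$ and $\omega_t=\one^\top S^tv^2$. Then $\omega_0=1$, and $\omega_t\le C$ uniformly in $t$ by \eqref{eq:Vt}.

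The product of the weights of two paths has zero mean unless the paths have the same edges. In that case they are equal or are reversals of each other. The variance matrix of $U$ is $(S_{ij}-\Delta_{ij}^2/\mu)$, and $\max_i\sum_j\Delta_{ij}^2/\mu\le C\max_{ij}|\Delta_{ij}|\to0$. For fixed $t$, walks with a repeated vertex contribute $O(1/n)$ to $\omega_t$. It follows that
\[
\sum_i\big|\bbE x_t(i)^2-(S^tv^2)_i\big|\to0 .
\]
Therefore $\bbE\|x\|_2^2\le Ck$ and
\[
\bbE\,x^\top[I+\diag(S\one)]x=\sum_{t=0}^ka_t^2(\omega_t+\omega_{t+1})+o(1).
\]

For $i\ne j$ and $t\ge1$, only reversed paths contribute to $\bbE x_t(i)x_t(j)$. Its absolute value is thus at most $C|v_iv_j|/n$. Since $\Delta$ has zero diagonal and $|\Delta_{ij}|\le V_{ij}$,
\[
\bbE\,x^\top\Delta x=\|\Delta\|+O(d/n).
\]

A term of $\bbE\,x^\top Ux$ consists of an edge $\{i,j\}$, a path from $i$ and a path from $j$. It vanishes unless every edge occurs at least twice. If $\{i,j\}$ lies on exactly one of the paths, that path must be this edge followed by the other path. If it lies on both, each path must be this single edge, and these terms total $O(d^{-1/2})$. Hence
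\[
\bbE\,x^\top Ux=2\sum_{t=0}^{k-1}a_ta_{t+1}\omega_{t+1}+o(1).
\]
Combining the three expectations gives
\[
\bbE\,x^\top Jx=\frac{\|\Delta\|}{\sqrt\mu}-1-\sum_{t=0}^{k-1}(a_t-a_{t+1})^2\omega_{t+1}+o(1)\ge\varepsilon-\frac Ck-o(1).
\]
Fix $k$ so that this is at least $\varepsilon/2$ for large $n$.

Let $m_J$ be a median of $\lambda_1(J)$. By (F4), for each fixed $\delta>0$,
\[
\bbP\{|\lambda_1(J)-m_J|>\delta\}\le4\e^{-c\delta^2d},
\]
which decays faster than every power of $n$. Both $\|J\|$ and $\|x\|_2$ are bounded by fixed powers of $n$. Thus $\varepsilon/2\le Ck\max\{m_J+\delta,0\}+o(1)$ for every $\delta>0$, and so $\liminf m_J>0$. A second use of the concentration bound completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{Prop:old}}

Let $m=n/K\ge n^{0.1}$. By Hoeffding's inequality, all $\widehat P_{ij}$ lie in $(0,1)$ with probability tending to 1. Within block $(u,v)$, the numerators of $\tilde A$ have average
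\[
\Big(\sqrt{\widehat B^x_{uv}}-\sqrt{\widehat B^y_{uv}}\Big)^2\ge\tfrac14(\widehat B^x_{uv}-\widehat B^y_{uv})^2 .
\]
The denominator is constant on the block and at most $\sqrt n$. Therefore
\[
\lambda_1(\tilde A)\ge\frac{\one^\top\tilde A\one}{n}\ge cn^{-3/2}\sum_{u<v}m^2(\widehat B^x_{uv}-\widehat B^y_{uv})^2 .
\]
The summands are independent, with means $2B_{uv}(1-B_{uv})\ge c$ and bounded variances. By Chebyshev's inequality, $\lambda_1(\tilde A)\ge cK^2n^{-3/2}$ with probability tending to 1, and this bound diverges. \hfill$\square$

\subsection{Proof of Proposition \ref{Prop:lower}}

We use the second moment method, as in \cite{MNS}. Let $\delta^2=2\theta^2p(1-p)/n$. For $z\in\{-1,1\}^n$ and $i\ne j$, set
\[
P^x_{ij}=p+\tfrac\delta2z_iz_j,\qquad P^y_{ij}=p-\tfrac\delta2z_iz_j .
\]
Then $V_{ij}=2p(1-p)+\delta^2/2$ and $\|P^x-P^y\|=(n-1)\delta$, so these models have the stated properties. Let $\mathrm{LR}$ be the likelihood ratio of their uniform mixture with respect to the null model. For independent uniform $z$ and $z'$,
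\[
\bbE_{H_0}\mathrm{LR}^2=\bbE\prod_{i<j}\Big(1+\frac{\theta^2}{2n}z_iz_jz_i'z_j'\Big)^2\le\bbE\exp\Big\{\frac{\theta^2(z^\top z')^2}{2n}\Big\}\le(1-\theta^2)^{-1/2}.
\]
The last step holds because the even moments of $z^\top z'/\sqrt n$ are at most those of a standard normal variable. By the Cauchy--Schwarz inequality, a test of size $\alpha_n$ has average power at most $\alpha_n^{1/2}(1-\theta^2)^{-1/4}$. For each $n$, choose a vector $z$ for which the power is at most this average. \hfill$\square$

\end{document}
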